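# Recursive Identification of the Common Minimizer of Smooth Convex Costs: A Sharp Excitation Threshold for Continuous Finite-Order Estimators, and Memory Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Recursive least squares identifies the common minimizer of a sequence of quadratic costs with a state of fixed dimension, however slowly the accumulated excitation diverges. This paper determines when the same is possible for convex costs with uniformly Lipschitz gradients and a common minimizer in a known cube. For $n\le2$ parameters, a continuous recursion of fixed order converges whenever the excitation diverges. For $n\ge3$, let $1\le g(k)\le k$ with $g(k)/k$ nonincreasing. Some continuous recursion of fixed order converges on every sequence whose excitation outgrows $g$ if and only if $\liminf_{k\to\infty}\log(k/g(k))/\sqrt{\log k}<\infty$. In particular, excitation that outgrows $k^{0.99}$ is not enough, even in linear regression with bounded noise. We also consider possibly discontinuous and randomized estimators that retain $O(k^\sigma)$ bits at step $k$. For $n\ge3$ and merely divergent excitation, the critical exponent $\sigma$ is $(n-2)/4$ for convex costs and $(n-2)/(n+2)$ for bounded-noise regression. For polynomial excitation, we give a lower bound on the exponent for all $n\ge3$ and show that it is exact for $n=3$.**

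## I. Introduction and Problem Statement

### A. Background on Recursive Identification

An online estimator receives one cost per step. In many problems the true parameter minimizes every cost, although no single cost determines it. Bruce and Bernstein [1] studied this setting for rank-deficient quadratic costs. They showed that gradient descent on the current cost is globally asymptotically stable under a persistency condition on windows of uniformly bounded length. Gradient descent stores neither past costs nor a covariance matrix, and, unlike recursive least squares (RLS), it is not tied to quadratic costs. Nonquadratic convex costs and noise are among the directions left open in [1].

For quadratic costs, a fixed amount of memory removes the need for persistency: RLS converges as soon as the smallest eigenvalue of the summed Hessians diverges (see [2] and Example 1). It is natural to ask whether convex costs admit a counterpart of RLS. The same question arises in set-membership identification, where the exact feasible set can shrink to the true parameter [3] but is replaced in practice by an ellipsoid [4] or a parallelotope [5].

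We answer this question for smooth convex costs with a common minimizer in a known cube. Among continuous recursions of fixed order, a counterpart of RLS exists exactly when there are at most two parameters. With three or more, such recursions can handle excitation of order $k\exp(-C\sqrt{\log k})$ for any given constant $C$, but not if $C$ is replaced by a function tending to infinity. We also determine the growth exponent of the memory, in bits, needed to recover the guarantee of RLS.

Sections I-B to I-D give the notation and the problems, and Section I-E discusses related work. Section II collects geometric tools, and Section III constructs the sequences used in all the lower bounds. Sections IV and V prove the two main theorems, and Section VI gives examples.

### B. Notation and Terminology

The norm is Euclidean, $B$ is the closed unit ball, and $B(c,r)\triangleq c+rB$. We write $t_+\triangleq\max\{t,0\}$ and $\mathcal D\triangleq[-1,1]^n$. Logarithms are natural unless a base is shown. The set $\mathcal C$ consists of the convex functions on $\mathbb R^n$ with 1-Lipschitz gradient, with the topology of uniform convergence of values and gradients on compact sets. The set of minimizers of $J$ is $M_J$. For a set $K$ and a family $\mathcal H$ of sets, $K[\mathcal H]$ is the intersection of $K$ with all members of $\mathcal H$.

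For $J\in\mathcal C$ and $x^*\in M_J$, we use the standard inequalities

$$J(x)-J(x^*)\le\tfrac12\operatorname{dist}(x,M_J)^2,\qquad \|\nabla J(x)\|^2\le\nabla J(x)^{\rm T}(x-x^*).\tag{1}$$

### C. Identification Using Convex Costs

The following assumptions hold throughout.

**A1.** *For all $k\ge0$, $J_k\in\mathcal C$.*

**A2.** *There exists $x^*\in\mathcal D$ that minimizes every $J_k$.*

Define

$$F_k(x)\triangleq\sum_{i<k}[J_i(x)-J_i(x^*)],\qquad \Lambda_k(r)\triangleq\min_{\|x-x^*\|=r}F_k(x).$$

By convexity, $F_k(x)\ge\Lambda_k(r)$ whenever $\|x-x^*\|\ge r$.

*Definition 1:* Let $g\colon\mathbb N\to[1,\infty)$. A sequence satisfying **A1** and **A2** is *$g$-exciting* if $\Lambda_k(r)/g(k)\to\infty$ for all $r>0$. It is *exciting* if this holds with $g\equiv1$.

By monotonicity and compactness, a sequence is exciting if and only if $F_k(x)\to\infty$ for all $x\ne x^*$. The common minimizer is then unique.

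**Example 1.** Let $J_k(x)=\frac12x^{\rm T}A_kx+b_k^{\rm T}x$. Then $\Lambda_k(r)=\frac12r^2\lambda_{\min}(\sum_{i<k}A_i)$. The RLS estimate $x_k=-(I+\sum_{i<k}A_i)^{-1}\sum_{i<k}b_i$ has error $-(I+\sum_{i<k}A_i)^{-1}x^*$. It therefore converges on every exciting quadratic sequence and stores $n(n+3)/2$ numbers. Rounding $A_i$ and $b_i$ to a dyadic precision of order $(i+1)^{-2}$ changes the sums by bounded amounts, so $O(\log k)$ bits also suffice. ◇

An important nonquadratic case is the regression $y_k=\phi_k^{\rm T}x^*+v_k$ with $\|\phi_k\|\le1$ and $|v_k|\le1$. Here **A1** and **A2** hold for the *dead-zone costs*

$$J_k(x)=\tfrac12\big(|y_k-\phi_k^{\rm T}x|-1\big)_+^2.\tag{2}$$

### D. Recursive Estimators

As in [1], past costs cannot be revisited.

**A3.** *The estimate is generated from a fixed initial state by*

$$s_{k+1}=f_k(s_k,J_k),\qquad x_k=h_k(s_k).\tag{3}$$

The maps may depend arbitrarily on $k$, and $f_k$ may use the entire function $J_k$. The estimator is *consistent* on a class of sequences if $x_k\to x^*$ for every sequence in the class.

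One real number can encode an entire history, so the state must be restricted. We consider two restrictions.

*Definition 2:* The estimator is *continuous of order $m$* if $s_k\in\mathbb R^m$ and, for each $k$, $(s_k,x_k)$ is a continuous function of $(J_0,\dots,J_{k-1})$ on the tuples that have a common minimizer in $\mathcal D$.

This holds, in particular, if every $f_k$ and $h_k$ is continuous.

*Definition 3:* The estimator *uses $S(k)$ bits* if $s_k$ ranges over a set of at most $2^{S(k)}$ elements. Its maps may be discontinuous and may depend on a random seed independent of the costs. In the latter case, consistency means almost sure convergence for each fixed sequence.

Only the memory retained between steps is counted.

**P1.** *For which $g$ is some continuous estimator of finite order consistent on all $g$-exciting sequences?*

**P2.** *For $0\le\gamma<1$, how many bits are needed for consistency on all $k^\gamma$-exciting sequences?*

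Theorem 1 answers **P1** when $g(k)/k\le1$ is nonincreasing. Theorem 2 gives the critical exponent in **P2** when $\gamma=0$ or $n=3$, and a lower bound in the other cases with $n\ge3$.

### E. Relationship with Streaming Computation

The memory bounds for linear regression in [6], [7] concern the dependence on $n$, as does the state dimension needed to reproduce ridge regression exactly [8]. Here $n$ is fixed and only convergence is required. Asymptotic guarantees for streams are also studied in [9], whose regression lower bounds use turnstile updates.

The closest results are the lower bounds for low-dimensional streaming linear programming [10], [11] and for sketching hinge and $\ell_p$ losses [12], [13]. They concern a finite data set. They do not settle **P1** or **P2**, since an estimator may discard any finite part of an exciting sequence and still receive infinite excitation. Our lower bounds hide one fixed parameter for all time, and the thresholds measure how much excitation is compatible with doing so.

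Several ingredients are borrowed. Hiding a bit among many facets is a standard use of the index problem [14], and the use of the Borsuk–Ulam theorem against continuous encodings follows [15]. The estimators build on the ellipsoid method [16], Dudley's approximation theorem [17], merge-and-reduce summaries [18], and random $\varepsilon$-nets [19].

## II. Convex Geometry

We use two continuity facts. First, consider a subset of a fixed compact set defined by finitely many convex inequalities. If the inequalities can be satisfied strictly, then the subset depends continuously on their data in the Hausdorff metric.

Second, every convex body $P\subset\mathbb R^n$ has a unique enclosing ellipsoid $E(P)=c+AB$ of least volume, with $A$ positive definite. John's theorem [20] gives

$$c+n^{-1}AB\subset P.\tag{4}$$

The map $P\mapsto(c,A)$ is continuous. Indeed, if $P_i\to P$, then the ellipsoids $E(P_i)$ are bounded by (4), and each of their limits encloses $P$ and has least volume.

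The next result thins a list of constraints.

*Proposition 1:* Let $d\ge2$, let $K\subset[-1,1]^d$ be compact and convex, let $\mathcal H$ be a finite family of closed convex sets, and let $0<\delta\le1$. Then there exists $\mathcal H'\subset\mathcal H$ such that $K[\mathcal H']\subset K[\mathcal H]+\delta B$, with either of the following bounds:

*i)* $|\mathcal H'|\le C_d\,\delta^{-(d-1)/2}$.

*ii)* $|\mathcal H'|\le C\sqrt{\rho/\delta}\,\log(2/\rho)$, provided that $d=2$, $\delta\le\rho\le1$, and the inradius of $K$ is at most $\rho$.

*Proof.* Let $P=K[\mathcal H]$. If $P$ is empty, then Helly's theorem [21] gives a suitable family with at most $d+1$ members. Otherwise, let $G\supset P$ be a halfspace. Helly's theorem, applied to $K\setminus G$ and $\mathcal H$, gives at most $d+1$ members whose intersection with $K$ lies in $G$. It thus suffices to find the stated number of halfspaces that contain $P$ and whose intersection lies in $P+\delta B$. For *i)*, this is Dudley's theorem [17].

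For *ii)*, recall that the width of a planar convex set is at most three times its inradius [21]. Hence $P'=P+\frac\delta2B$ lies in a strip of width $4\rho$, which we take to be horizontal. Its boundary is $C^1$ and has length at most 12.

Divide the boundary according to the angle between its tangent and the horizontal. In each of the four quadrants of tangent directions, use the ranges $[\alpha,2\alpha]$ for $\alpha=\pi/4,\pi/8,\dots$ until $\alpha\le\rho$, and then the remaining range $[0,\alpha]$. This gives $O(\log(2/\rho))$ arcs. An arc with range $[\alpha,2\alpha]$ is monotone in height and so has length at most $4\rho/\sin\alpha$. For every arc, the product of length and turning angle is therefore at most $12\rho$.

Let $l=\lceil\sqrt{24\rho/\delta}\rceil$. Cut each arc into at most $2l$ pieces, each having at most $1/l$ of its length and of its turning angle. The triangle formed by the chord of a piece and its two end tangents lies within $12\rho/l^2\le\delta/2$ of the chord. The tangents at all division points thus bound a polygon that contains $P$ and lies in $P+\delta B$. □

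## III. Sequences That Hide One Parameter

Let $n\ge3$ and write $x=(u,z)\in\mathbb R^{n-1}\times\mathbb R$. The sequences below consist of rounds. Each round presents many constraints, one of which records the sign of $z^*$. Only the next round reveals which one it was.

By a packing argument on the sphere, there exists $\eta_n\in(0,1/4]$ such that, for every $N$, there are $N$ unit vectors in $\mathbb R^{n-1}$ with pairwise inner products at most $1-4\eta_nN^{-2/(n-2)}$.

For $j\ge1$, fix positive integers $N_j$ and $T_j$ with $T_{j+1}\ge2T_j$, and numbers $\kappa_j\ge1$ with $\kappa_j\to\infty$. Let $\nu_{j,1},\dots,\nu_{j,N_j}$ be such unit vectors, and set

$$T_0=0,\qquad\tau_j=\eta_nN_j^{-2/(n-2)},\qquad R_1=\tfrac14,\qquad R_{j+1}=\tau_jR_j/\kappa_j.$$

Given vectors $b_j\in[-1,1]^{N_j}$ and *marked indices* $i_j\in\{1,\dots,N_j\}$, define

$$c_1=0,\qquad c_{j+1}=c_j+[(1+\tau_j)R_j-2R_{j+1}]\,\nu_{j,i_j}.\tag{5}$$

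Round $j$ consists of the steps $T_{j-1}\le k<T_j$. It has $2n$ *frame constraints* and $N_j$ *tilted constraints*, given respectively by

$$\pm z\le1,\qquad\pm(u-c_j)_l\le2R_j,\quad 1\le l\le n-1,\tag{6}$$

$$\nu_{j,i}^{\rm T}(u-c_j)\le R_j(1+\tau_jb_{j,i}z),\quad1\le i\le N_j.\tag{7}$$

Write each constraint as $a(x)\le0$, where $a$ is its left side minus its right side. Then $\|\nabla a\|\le2$. There are two versions of the costs, indexed by $\chi\in\{0,1\}$.

- If $\chi=0$, every cost in round $j$ is half the squared distance to the polytope defined by (6) and (7).
- If $\chi=1$, the constraint $a$ is presented as the dead-zone cost $\frac12(|1+a(x)/2|-1)_+^2$. The even steps of the round cycle through (6), and the odd steps cycle through (7).

In both versions the costs belong to $\mathcal C$, and a cost that involves $a$ is at least $a(x)_+^2/8$. The costs in round $j$ depend on $i_1,\dots,i_{j-1}$ and $b_j$, but not on $i_j$.

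*Lemma 1:* Let $\zeta\in\{-1,1\}$ and assume that $b_{j,i_j}=\zeta$ for all $j$. If $\chi=1$, assume also that $N_j/T_j\to0$. Then $u^*\triangleq\lim c_j$ exists, and **A2** holds with $x^*=(u^*,\zeta)$. Furthermore, for each $r>0$, all sufficiently large $j$, and all $k\ge2T_j$,

$$\Lambda_k(r)\ge\frac{T_jR_{j+1}^2}{64nN_j^{\chi}}.\tag{8}$$

*Proof.* By (5), the balls $B_j=B(c_j,2R_j)$ are nested, and they shrink to a point $u^*\in B(0,1/2)$. For $u\in B_{j+1}$, we have $\nu_{j,i_j}^{\rm T}(u-c_j)\le(1+\tau_j)R_j$ and, for $i\ne i_j$,

$$\nu_{j,i}^{\rm T}(u-c_j)\le(1+\tau_j)(1-4\tau_j)R_j+2R_{j+1}\le(1-\tau_j)R_j.$$

Thus every constraint of round $j$ holds on $B_{j+1}\times\{\zeta\}$. On this set we also have $a\ge-2$, so every cost of round $j$ vanishes there. This proves **A2**.

Suppose that $x=(u,z)$ satisfies $a(x)\le R_{j+1}$ for the marked constraint of round $j$ and for all frame constraints of round $j+1$. Then $\|u-c_{j+1}\|\le3\sqrt nR_{j+1}$ and $\zeta z\le1+R_{j+1}$. Moreover, (5) and (7) give

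$$(1+\tau_j)R_j-(2+3\sqrt n)R_{j+1}\le R_j(1+\tau_j\zeta z)+R_{j+1},$$

so that $1-\zeta z\le3(1+\sqrt n)/\kappa_j$. For large $j$, these bounds imply $\|x-x^*\|<r$.

Hence, if $\|x-x^*\|=r$, one of these constraints has $a(x)>R_{j+1}$. Round $j$ has at least $T_j/2$ steps, and $T_j$ steps of round $j+1$ precede step $2T_j$. For large $j$, the violated constraint is therefore involved in at least $T_j/(8nN_j^\chi)$ of the first $2T_j$ costs. Each contributes at least $R_{j+1}^2/8$. □

## IV. Continuous Estimators of Finite Order

Theorem 1 follows from three lemmas. The first is the impossibility result, and the other two construct estimators. For $k\ge2$, define

$$\omega(k)\triangleq\frac{\log(k/g(k))}{\sqrt{\log k}}.$$

*Lemma 2:* Let $n\ge3$, $1\le g(k)\le k$, and $\omega(k)\to\infty$. For every continuous estimator of finite order, there exist two $g$-exciting sequences of dead-zone costs, with minimizers $(u^*,1)$ and $(u^*,-1)$, that produce the same state at infinitely many steps.

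*Proof.* Let $m$ be the order and let $\omega_j=\inf_{k\ge2^{j^2}}\omega(k)$. Use Section III with

$$\chi=1,\qquad N_j=m+1,\qquad T_j=2^{j^2},\qquad\kappa_j=e^{\omega_j/8}.$$

We construct a sequence with $\zeta=1$ and a sequence with $\zeta=-1$. Suppose that their first $j-1$ rounds have the same marked indices and lead to the same state $s_{T_{j-1}}$. By (3), $s_{T_j}$ is then the same function $\Psi(b_j)$ for both.

For every $b_j$, the point $(c_j,1)$ minimizes all costs in the first $j$ rounds of the first sequence. Thus $\Psi$ is continuous. Apply the Borsuk–Ulam theorem [22] to $\Psi$ on the boundary of $[-1,1]^{m+1}$. It gives a boundary point $b$ with $\Psi(b)=\Psi(-b)$. After changing the sign of $b$ if necessary, some entry of $b$ equals 1. Mark that entry, and use $b$ in the first sequence and $-b$ in the second. This completes the induction.

It remains to check the excitation. Here $\tau_j=\tau$ is constant and $(\omega_j)$ is nondecreasing, so $R_{j+1}\ge\frac14\tau^je^{-j\omega_j/8}$. For $2T_j\le k<2T_{j+1}$, we have $\sqrt{\log k}\ge j/2$, and hence

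$$g(k)\le4^{j+1}T_je^{-j\omega_j/2}.$$

By (8), for large $j$, the ratio $\Lambda_k(r)/g(k)$ is at least a positive constant times $(\tau^2e^{\omega_j/4}/4)^j$, which tends to infinity. □

*Lemma 3:* Let $g(k)/k$ be nonincreasing and $\liminf\omega(k)<\infty$. Then, for every $n$, some continuous estimator of finite order is consistent on all $g$-exciting sequences.

*Proof.* Choose $C\ge1$ such that $\omega(H)\le C$ for infinitely many $H$. For such $H$, let

$$Q=\big\lceil e^{C\sqrt{\log H}}\big\rceil,\qquad L=\Big\lfloor\frac{\log H}{2\log Q}\Big\rfloor.$$

For large $H$,

$$L\ge\frac{\log Q}{3C^2},\qquad g(k)\ge\frac kQ\quad\text{for all }k\le Q^{2L}.\tag{9}$$

Select infinitely many pairs $(Q,L)$, with $Q\to\infty$, whose intervals $[Q^L,Q^{2L})$ are disjoint. Call these intervals *stages*. Each stage consists of the $L$ *blocks* $[Q^j,Q^{j+1})$, $L\le j<2L$. Define $\varepsilon$ by $8n^n\varepsilon=e^{-6nC^2}$, and fix a finite set $Y\subset B$ within distance $\varepsilon$ of every point of $B$.

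*The estimator.* The state consists of an ellipsoid $E=c+AB$, vectors $G_y$ for $y\in Y$, and an axis-parallel box $Z$, initially $\mathcal D$. The estimate is the center of $Z$. Costs outside the stages are ignored. At the start of a stage, set $E=2\sqrt nB$. During a block, keep the points $p_y=c+Ay$ fixed and accumulate

$$G_y=Q^{-j-1}\sum_{Q^j\le k<Q^{j+1}}\nabla J_k(p_y).$$

At the end of the block, form

$$P=\Big\{x\in E\cap2\mathcal D:\ G_y^{\rm T}(x-p_y)\le\frac{\varepsilon}{4Q}\ \text{ for all }y\in Y\Big\}.\tag{10}$$

Replace $E$ by $E(P)$, and intersect $Z$ with the bounding box of $P$.

By (4), every ellipsoid lies within distance $D=8n^{3/2}$ of $x^*$, so $\|G_y\|\le D$. Also $G_y^{\rm T}(x^*-p_y)\le0$. By induction, throughout the stage,

$$B\big(x^*,\varepsilon/(4QD)\big)\subset P.\tag{11}$$

In particular, $x^*\in Z$, and the inequalities defining (10) hold strictly at $x^*$. The estimator is thus continuous by Section II.

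*Convergence.* Fix $r>0$ and consider a stage so late that $\Lambda_k(r)\ge(1+r^2)g(k)$ for all $k\ge Q^L$. For a block of this stage, let $\bar J=Q^{-j-1}(F_{Q^{j+1}}-F_{Q^j})$. If $\|x-x^*\|=r$, then (1) and (9) give

$$\bar J(x)\ge Q^{-j-1}\big[(1+r^2)Q^j-\tfrac12r^2Q^j\big]\ge1/Q.$$

Since $\bar J$ is convex and $\bar J(x^*)=0$,

$$G_y^{\rm T}(p_y-x^*)\ge1/Q\quad\text{whenever }\|p_y-x^*\|\ge r.\tag{12}$$

Suppose that $P\not\subset B(x^*,2r)$, and let $v$ be a point of $P$ farthest from $x^*$. Every point of $P'=\frac34v+\frac14P\subset P$ is at distance at least $r$ from $x^*$.

We claim that $P$ contains no translate of $8\varepsilon AB$. Otherwise $P'$ contains a translate of $2\varepsilon AB$, and hence contains $p_y+\varepsilon AB$ for some $y\in Y$. Since $p_y-x^*\in2AB$, the point $p_y+\frac\varepsilon2(p_y-x^*)$ then lies in $P$. This contradicts (10) and (12).

In coordinates in which $E$ is the unit ball, the inner ellipsoid in (4) therefore has all semiaxes at most 1 and one semiaxis at most $8\varepsilon$. It follows that

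$$\operatorname{vol}E(P)\le8n^n\varepsilon\operatorname{vol}E=e^{-6nC^2}\operatorname{vol}E.$$

If this occurred in all $L$ blocks, then (9) and (11) would give $\varepsilon/(4QD)\le2\sqrt n\,Q^{-2}$, which is false for large $Q$. Thus some $P$ lies in $B(x^*,2r)$. Since $r$ is arbitrary and the boxes $Z$ are nested, they shrink to $x^*$. □

*Lemma 4:* For $n\le2$, some continuous estimator of finite order is consistent on all exciting sequences.

*Proof.* The case $n=1$ reduces to $n=2$ by using the costs $J_k(u)+z^2/2$. Let $x=(u,z)\in\mathbb R^2$. We estimate $z^*$, and a second copy with the coordinates exchanged estimates $u^*$.

*Test levels.* Let $\varphi_0$ be continuous, equal to $i$ on $[i-0.4,i+0.4]$ for each integer $i$, and affine in between. Let $\varphi_1(t)=\varphi_0(t-\frac12)+\frac12$. Then $|\varphi_i(t)-t|\le\frac12$, and near each $t$ one of the two functions is constant. For $\alpha<\beta$, define eight *levels* by

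$$\xi=\eta\Big[\varphi_{i'}\Big(\frac{\alpha+\beta}{2\eta}\Big)\pm1\Big],\qquad\eta=2^{\varphi_i(\log_2(\beta-\alpha))-3},\qquad i,i'\in\{0,1\}.$$

They are continuous in $(\alpha,\beta)$ and lie strictly between $\alpha$ and $\beta$. Near each pair $(\alpha,\beta)$, two of them are constant and distinct.

*The estimator.* The state contains an interval $[\alpha,\beta]\ni z^*$, initially $[-1,1]$, whose midpoint is the estimate. For each of the eight levels, it also contains affine functions $\ell,\bar\ell$ such that $\ell(z^*)\le u^*\le\bar\ell(z^*)$. Initially $\ell=-1$ and $\bar\ell=1$.

At step $k\ge1$, let $p=(\ell(\xi),\xi)$, $G=(G_1,G_2)=\nabla J_k(p)$, and

$$w=k^2\min\{1,(1-2k^2G_1)_+\}.$$

By (1), the inequality

$$\ell(z)-u+w\big[G^{\rm T}(x-p)+\|G\|^2\big]\le0$$

holds at $x^*$. Since $wG_1\le1/8$, it can be written as $\ell^+(z)\le u$, with $\ell^+$ affine. Replace $\ell$ by $\ell^+$. Then $\ell^+(\xi)-\ell(\xi)=w\|G\|^2/(1-wG_1)\ge0$, and

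$$\ell^+(\xi)-\ell(\xi)\ge\frac{k^2\|G\|^2}{1+k^2\|G\|}\ge\|G\|-k^{-2}\quad\text{if }G_1\le0.\tag{13}$$

Update $\bar\ell$ by the same rule after reflecting $u$. Finally, retain those $z\in[\alpha,\beta]$ for which $\ell(z)\le\bar\ell(z)+1/k$ for all eight pairs. These inequalities are strict at $z^*$. Hence the new interval contains $z^*$, has positive length, and depends continuously on the data.

*Convergence.* Suppose that the limiting interval has positive length. Then some level is eventually equal to a constant $\xi\ne z^*$ in that interval. From then on, $\ell(\xi)$ is nondecreasing and $\bar\ell(\xi)$ is nonincreasing. Since $\xi$ is never removed, there exists $\bar u$ with $\ell(\xi)\le\bar u\le\bar\ell(\xi)$ at all these steps. In particular, both sequences are bounded and have summable increments.

If $\partial_uJ_k(\bar u,\xi)\le0$, then convexity gives $G_1\le0$ and

$$J_k(\bar u,\xi)-J_k(x^*)\le J_k(p)-J_k(x^*)\le\|G\|\,\|p-x^*\|.$$

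By (13), these terms have a finite sum. The remaining steps are treated in the same way using $\bar\ell$. Thus $F_k(\bar u,\xi)$ is bounded although $(\bar u,\xi)\ne x^*$, a contradiction. □

*Theorem 1:* Assume **A1**–**A3**.

*i)* If $n\le2$, then some continuous estimator of finite order is consistent on all exciting sequences.

*ii)* Let $n\ge3$, let $1\le g(k)\le k$, and let $g(k)/k$ be nonincreasing. Then some continuous estimator of finite order is consistent on all $g$-exciting sequences if and only if

$$\liminf_{k\to\infty}\frac{\log(k/g(k))}{\sqrt{\log k}}<\infty.\tag{14}$$

The same equivalence holds if only dead-zone costs are allowed.

In both positive statements, a fixed number of gradients of the current cost suffices at each step.

*Proof.* Lemma 4 gives *i)*, and Lemma 3 gives the sufficiency of (14). If (14) fails, then the two sequences in Lemma 2 have equal estimates infinitely often, while their minimizers are at distance 2. For one of them, $\limsup\|x_k-x^*\|\ge1$. □

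## V. Estimators with Finitely Many Bits

In this section, $\chi=0$ refers to the class $\mathcal C$ and $\chi=1$ to the dead-zone costs (2). For $n\ge3$ and $0\le\gamma<1$, let $\sigma^*$ be the unique positive solution of

$$\Big(\sqrt\gamma+2\sqrt{\frac{\sigma}{n-2}}\Big)^2+\chi\sigma=1.\tag{15}$$

*Lemma 5:* If $0\le\sigma<\sigma^*$, then no estimator using $S(k)=O(k^\sigma)$ bits is consistent on all $k^\gamma$-exciting sequences of class $\chi$.

*Proof.* Fix $\sigma'\in(\sigma,\sigma^*)$ and let $\beta=4\sigma'/(n-2)$. Since

$$\inf_{q>1}\Big[\frac{\beta q}{q-1}+\gamma q\Big]=(\sqrt\beta+\sqrt\gamma)^2,$$

there exists $q>1$ such that

$$1-\chi\sigma'-\frac{\beta q}{q-1}>\gamma q.\tag{16}$$

Use Section III with $T_j=\lceil\exp(Aq^j)\rceil$, $N_j=\lceil T_j^{\sigma'}\rceil$, and $\kappa_j=j$. Take $A$ so large that $T_{j+1}\ge2T_j$ and

$$\sum_{j\ge1}\sqrt{2S(T_j)/N_j}\le\tfrac12.\tag{17}$$

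If $\chi=1$, then $\sigma'<1$, so $N_j/T_j\to0$. Summing a geometric series gives $R_{j+1}^2=T_j^{-\beta q/(q-1)+o(1)}$. For $2T_j\le k<2T_{j+1}$, we have $k^\gamma\le T_j^{\gamma q+o(1)}$. By (8) and (16), every sequence covered by Lemma 1 is $k^\gamma$-exciting.

Choose $\zeta\in\{-1,1\}$, the marked indices, and the unmarked entries $b_{j,i}\in\{-1,1\}$ independently and uniformly. Set $b_{j,i_j}=\zeta$. Fix the seed of the estimator.

Condition on the first $j-1$ rounds and their marked indices. Then $s_{T_j}=\Psi(b_j)$, where $\Psi$ takes at most $2^{S(T_j)}$ values. For a uniform sign vector $b$, let $d_i$ be the total variation distance between the laws of $\Psi(b)$ given that the $i$th entry $b^{(i)}$ is $1$ and given that it is $-1$. Pinsker's inequality and independence of the entries give

$$\tfrac12\sum_id_i^2\le\sum_iI\big(b^{(i)};\Psi(b)\big)\le I\big(b;\Psi(b)\big)\le S(T_j)\log2,$$

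where $I$ is mutual information. Changing the marked sign in round $j$ alone therefore changes the law of $(i_j,s_{T_j})$ by

$$N_j^{-1}\sum_id_i\le\sqrt{2S(T_j)/N_j}.$$

Later states are functions of this pair and of independent later choices, so the same bound applies to them.

Now change the marked signs from $-1$ to $1$, one round at a time. By (17), for every $t$, the laws of $s_{T_t}$ given $\zeta=1$ and given $\zeta=-1$ are at distance at most $1/2$. The last coordinate of $x_{T_t}$ thus has sign $\zeta$ with probability at most $3/4$. This remains true after averaging over the seed. For a consistent estimator, the probability would tend to 1 by dominated convergence. □

*Lemma 6:* Let $\sigma>\sigma^*$, and assume that $\gamma=0$ or $n=3$. Then some estimator using $O(k^\sigma)$ bits is consistent on all $k^\gamma$-exciting sequences of class $\chi$. For $\chi=0$, it is deterministic.

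*Proof.* Since $\sigma>\sigma^*$ is arbitrary, powers of $\log k$ in the memory bound are harmless. For $\chi=1$ we may assume that $\sigma<1$. Let $\theta=1-\chi\sigma$, and call the steps $2^j\le k<2^{j+1}$ *epoch $j$*.

*Rounding.* In epoch $j$, round the unit normal and offset of any halfspace $H$ that meets $\mathcal D$. This gives a halfspace $H'$, described by $O(j+1)$ bits, such that

$$H\cap\mathcal D\subset H'\cap\mathcal D\subset H+2^{-j}B.$$

For $\chi=0$, let $\mathcal H_k$ be the finite family of roundings of the halfspaces containing $M_{J_k}$. For $\chi=1$, round only the two halfspaces that define the slab $M_{J_k}$, or none if $\phi_k=0$. Let $P_k=\mathcal D[\mathcal H_k]$. Then $x^*\in P_k\subset M_{J_k}+2^{-j}B$, and (1) gives

$$J_k(x)-J_k(x^*)\le\operatorname{dist}(x,P_k)^2+4^{-j}.\tag{18}$$

*Sampling.* If $\chi=1$, choose $\lceil2^{\sigma j}(j+1)^2\rceil$ steps of epoch $j$ independently and uniformly, and store their families $\mathcal H_k$ permanently. For $x\in\mathcal D$, let $V_j(x)$ be the set of steps of the epoch with $x\notin P_k$.

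An arrangement of at most $2^{j+1}$ hyperplanes has $O(2^{nj})$ faces, so there are $O(2^{nj})$ distinct sets $V_j(x)$. The sample misses a given set of more than $2^{\theta j}$ steps with probability at most $e^{-(j+1)^2}$. By the Borel–Cantelli lemma, almost surely, for all large $j$,

$$|V_j(x)|\le2^{\theta j}\tag{19}$$

for every $x\in\mathcal D$ that satisfies the sampled constraints. If $\chi=0$, then (19) holds without sampling.

*Tests on hyperplanes.* Enumerate the hyperplanes $\Pi$ on which one coordinate has a fixed rational value. Start a test for one new hyperplane in each epoch. A test maintains a set $K_j\subset\Pi$, initially $\mathcal D\cap\Pi$, and stops if this set is empty. Its tolerance in epoch $j$ is

$$\Delta_j=\begin{cases}2^{-2\sigma j/(n-2)},&\gamma=0,\\ \bar\rho_j\,2^{-2\sigma j},&\gamma>0,\ n=3,\end{cases}$$

where $\rho_j$ is the inradius of $K_j$ in $\Pi$ and $\bar\rho_j=\max\{\rho_j,2^{-j}\}$.

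To *thin* a list, apply Proposition 1 in $\Pi$ with $K=K_j$ and $\delta=\Delta_j/(j+1)$. Use *i)* in the first case and *ii)*, with $\rho=\bar\rho_j$, in the second. The selected halfspaces are retained as halfspaces of $\mathbb R^n$.

At step $k$, thin $\mathcal H_k$ and give the result height zero. Whenever two lists have equal height, replace them by their thinned union, with height increased by one. At the end of the epoch, one list remains. Store it permanently, and let $K_{j+1}$ be the intersection of $K_j$ with this list and the sampled constraints. Each $\mathcal H_k$ has passed through $j+1$ thinnings, so

$$\operatorname{dist}(x,P_k\cap\Pi)\le\Delta_j\quad\text{for all }x\in K_{j+1}\text{ and all }k\text{ in epoch }j.\tag{20}$$

Each list has at most $2^{\sigma j}$ members, up to a factor polynomial in $j$. There are $O((j+1)^2)$ lists in total, and they determine the sets $K_j$. The memory bound follows.

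The estimate is any point of $\mathcal D$ that satisfies all permanently stored constraints. These points form a nonincreasing sequence of convex sets containing $x^*$, and the sets miss $\Pi$ once its test stops. Consistency therefore follows if every test with $x^*\notin\Pi$ stops.

*Termination.* Suppose that such a test never stops. Let $r=\operatorname{dist}(x^*,\Pi)>0$. By (18)–(20), for all large $t$ and all $x\in K_t$,

$$\Lambda_{2^t}(r)\le F_{2^t}(x)\le C+\sum_{j_0\le j<t,\ V_j(x)\ne\varnothing}2^{\theta j}\Delta_j^2,\tag{21}$$

where $C$ and $j_0$ do not depend on $t$ or $x$. If $\gamma=0$, then $\sigma>\sigma^*$ means that $4\sigma/(n-2)>\theta$. The right side is then bounded, a contradiction.

Let $\gamma>0$ and $n=3$, and define

$$\lambda=\liminf_{j\to\infty}j^{-1}\log_2(1/\bar\rho_j)\in[0,1],\qquad p=\lambda+2\sigma.$$

For every $p'\in(0,p)$, we have $\Delta_j=O(2^{-p'j})$. If $2p>\theta$, then (21) is again bounded. We may thus assume that $4\sigma\le2p\le\theta$. Then $\lambda<1/2$, so $\rho_t=2^{-(\lambda+o(1))t}$ along a subsequence.

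For $t$ in this subsequence, let $x$ be the center of a largest disk in $K_t$. If $j_0\le j<t$ and $\Delta_j\le\rho_t$, then $V_j(x)$ is empty. Indeed, suppose that $x\notin P_k$ for some $k$ in epoch $j$. Moving a distance $\rho_t$ from $x$, directly away from its nearest point in $P_k\cap\Pi$, gives a point of $K_t$ that violates (20).

The sum in (21) therefore involves only $j\le(\lambda/p'+o(1))t$, and hence $\gamma\le(\theta-2p')\lambda/p'$. Letting $p'\to p$ gives

$$\gamma\le(\theta-2p)\Big(1-\frac{2\sigma}p\Big)=\theta+4\sigma-2p-\frac{2\theta\sigma}p\le(\sqrt\theta-2\sqrt\sigma)^2.$$

Since $4\sigma\le\theta$, it follows that $(\sqrt\gamma+2\sqrt\sigma)^2\le\theta$. This contradicts $\sigma>\sigma^*$. □

*Theorem 2:* Assume **A1**–**A3**, and let $n\ge3$ and $0\le\gamma<1$. Let $\Sigma_\chi(n,\gamma)$ be the infimum of those $\sigma\ge0$ for which some possibly randomized estimator using $O(k^\sigma)$ bits is consistent on all $k^\gamma$-exciting sequences of class $\chi$. Then $\Sigma_\chi(n,\gamma)\ge\sigma^*>0$, where $\sigma^*$ solves (15). Equality holds if $\gamma=0$ or $n=3$. In particular,

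$$\Sigma_0(n,0)=\frac{n-2}4,\qquad\Sigma_1(n,0)=\frac{n-2}{n+2},\qquad\Sigma_0(3,\gamma)=\frac{(1-\sqrt\gamma)^2}4.$$

*Proof.* Combine Lemmas 5 and 6 and solve (15). □

The exponent $\Sigma_0$ can exceed 1 because a single convex cost can encode arbitrarily many constraints.

## VI. Examples

**Example 2.** Let $n\ge3$. Consider a set-membership method that encloses the feasible parameters in $\mathcal D$ by a set described by a fixed number of real variables, such as an ellipsoid or a polytope with a fixed number of facets. Assume that these variables are updated recursively and continuously. Apply Lemma 2 with $g(k)=k^{0.99}$. On both sequences, the exact feasible set shrinks to a point. At infinitely many steps, however, the two enclosures coincide and hence contain both $(u^*,1)$ and $(u^*,-1)$. Their diameter does not tend to zero. ◇

**Example 3.** Consider an estimator for (2) that retains $O(k^\sigma)$ past measurements exactly, selected by any rule, together with $O(k^\sigma)$ further bits. In the proof of Lemma 5, only $T_j^{O(1)}$ different costs can occur in the first $j$ rounds. On these inputs, the state at step $T_j$ is described by $O(T_j^\sigma\log T_j)$ bits, so the proof applies. For three parameters and $\sigma<1/5$, no such estimator is consistent on all exciting sequences. By Lemma 6, every exponent above $1/5$ suffices. ◇

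## VII. Conclusion

For smooth convex costs with a common minimizer in a known cube, a continuous finite-order estimator can match the excitation requirement of RLS exactly when $n\le2$. For $n\ge3$, its limit is given by (14), even in linear regression with bounded noise. Discontinuity and randomization do not restore the logarithmic memory of RLS: under any sublinear power of excitation, the number of stored bits must grow polynomially.

The estimators constructed here establish convergence and are not designed for computational efficiency. For $n\ge4$ and $\gamma>0$, we have only shown that $\sigma^*\le\Sigma_\chi(n,\gamma)\le\Sigma_\chi(n,0)$, and the exact exponent remains open.

## References

[1] A. L. Bruce and D. S. Bernstein, "Sequential gradient-descent optimization of data-dependent, rank-deficient cost functions with a unique common global minimizer," in *Proc. 60th IEEE Conf. Decision and Control*, 2021.

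[2] A. L. Bruce, A. Goel, and D. S. Bernstein, "Necessary and sufficient regressor conditions for the global asymptotic stability of recursive least squares," *Syst. Contr. Lett.*, vol. 157, 2021.

[3] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, 1998.

[4] E. Fogel and Y. F. Huang, "On the value of information in system identification—bounded noise case," *Automatica*, vol. 18, 1982.

[5] A. Vicino and G. Zappa, "Sequential approximation of feasible parameter sets for identification with set membership uncertainty," *IEEE Trans. Automatic Control*, vol. 41, 1996.

[6] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498, 2019.

[7] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544, 2019.

[8] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

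[9] M. Heinrich, A. Munteanu, and C. Sohler, "Asymptotically exact streaming algorithms," arXiv:1408.1847, 2014.

[10] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete Comput. Geom.*, vol. 37, 2007.

[11] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[12] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff, "Streaming complexity of SVMs," in *Proc. APPROX/RANDOM*, 2020.

[13] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," in *Proc. SODA*, 2023.

[14] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, 1999.

[15] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

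[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[18] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, 2004.

[19] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[20] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[21] H. G. Eggleston, *Convexity*. Cambridge University Press, 1958.

[22] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
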